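# Hidden Convexity in Whittle Actor-Critic: An Exact Characterization and Dimension-Free Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Whittle actor-critic (WAC) learns the index of a restless arm by minimizing the cost of threshold policies, integrated over the activation price. This non-convex, non-smooth objective was recently shown to have no spurious local minimum under an active-time condition. We prove that this condition is *equivalent* to strong convexity of the objective after an explicit change of variables, and is necessary for the minimizer to be unique for all costs. Under the same condition, a first-order residual bounds the distance to the Whittle index at every point, with a constant independent of the number of states. A sign-descent version of WAC then converges linearly from every initial vector, at a rate that is also independent of the number of states. The error bound extends to local minima of index networks trained across environments. Finally, indexability cannot replace the active-time condition. For every discount factor above $1/2$, we construct an indexable four-state arm with a spurious strict local minimum. The threshold $1/2$ is sharp.

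## 1 Introduction

The Whittle index (Whittle, 1988) reduces a restless multi-armed bandit (RMAB) problem to single-arm problems with a price on activation. When the model is unknown, the index is often learned through optimal Q-functions (Avrachenkov & Borkar, 2022; Xiong & Li, 2023). An alternative is to treat the index as a threshold on the price and optimize the resulting policies directly. Nakhleh & Hou (2022) introduced the corresponding objective. Anonymous (2026) built the WAC method on it, using only the values of the current policies, which rollouts can estimate.

However, this objective is in general non-convex, and it has kinks where two indices are equal. The strongest guarantee we know is Theorem 4.1 of Anonymous (2026). It concerns one tabular arm satisfying an active-time condition. It excludes stationary points other than the Whittle index in the smooth region, and other local minima on the kinks. It gives no bound for nearly stationary points and no convergence rate. It also leaves open whether the condition is needed: Nakhleh & Hou (2022, after Theorem 2) assert that the local optimum found by gradient ascent is the Whittle index whenever the arm is indexable.

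We therefore ask: *exactly when does local search on the WAC objective find the Whittle index, and how fast?* We first prove a global error bound that contains the earlier theorem as its zero-residual case (Theorem 4.1). We then show that integrated occupancy measures are global coordinates in which the kinks disappear. In these coordinates the objective is strongly convex if and only if the active-time condition holds (Theorem 4.2). The error bound gives dimension-free linear convergence of a rollout-based algorithm (Theorem 4.3) and a guarantee for index networks (Corollary 4.4). Finally, we disprove the assertion for general indexable arms and determine the discount factors at which it fails (Theorem 4.5).

Hidden convexity in occupancy measures is an established idea (Zhang et al., 2020). So is gradient domination for structured policy classes (Bhandari & Russo, 2024), including threshold policies for storage (Bäuerle & Döttling, 2026). These results do not cover WAC, whose policies are deterministic and coupled across prices, and whose greedy improvements need not be monotone in the price. Our proofs draw on two other sources. Comparing policies along a chain through their marginal workloads comes from Niño-Mora (2001). The matrix factorization in Lemma A.2 adapts the theory of hidden Minkowski matrices (Pang & Chandrasekaran, 1985; Morris & Lawrence, 1989; Morris, 2012).

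## 2 Problem formulation

### 2.1 Preliminaries on a single arm

An arm has a finite state space $\mathcal S$ of size $d$. The passive and active actions have transition matrices $K_0,K_1$ and cost vectors $c_0,c_1$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The initial distribution $\mu$ is a row vector with full support, for example the uniform one. Products of column vectors, absolute values and inequalities are entrywise.

We identify a policy with its passive set $P\subseteq\mathcal S$. Let $K^P$ be its transition matrix and $G^P=(I-\gamma K^P)^{-1}$, so that $G^P\ge I$ and $G^P\mathbf 1=H\mathbf 1$. Its value at price $\lambda$ and its active time are

$$V^P_\lambda=G^P\big[\mathbf 1_Pc_0+\mathbf 1_{P^c}(c_1+\lambda\mathbf 1)\big],\qquad T^P=G^P\mathbf 1_{P^c}.$$

The difference between its active and passive Q-values, and the slope of that difference in $\lambda$, are

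$$A^P_\lambda=c_1-c_0+\lambda\mathbf 1+\gamma(K_1-K_0)V^P_\lambda,\qquad w^P=\mathbf 1+\gamma(K_1-K_0)T^P .$$

Note that $|w^P|\le H\mathbf 1$ and $w^\emptyset=w^{\mathcal S}=\mathbf 1$. Define the *margin* $\kappa=\min_{P,s}w^P(s)\le1$.

**Assumption 2.1 (Active-time condition).** $\mu T^P>\mu T^{P\cup\{s\}}$ for all $P$ and all $s\notin P$.

This is Assumption G.1 of Anonymous (2026); see also Zhou & Lin (2024). By (7) below, it is equivalent to $\kappa>0$.

Let $V^*_\lambda$ and $A^*_\lambda$ correspond to an optimal policy. Each $P$ is optimal on a closed interval of prices, possibly empty. Under Assumption 2.1, $A^*_\lambda(s)$ is therefore continuous and piecewise affine with slopes in $[\kappa,H]$. Its unique zero is the Whittle index $\phi^*_s$.

### 2.2 Formulation of the index learning problem

An index vector $\phi\in\mathbb R^d$ uses the passive set $P_\lambda(\phi)=\{s:\phi_s\le\lambda\}$ at price $\lambda$. Write $V^\phi_\lambda$ and $A^\phi_\lambda$ for the quantities of this policy, and set

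$$D_\lambda(\phi)=V^\phi_\lambda-V^*_\lambda,\qquad g(\phi)=\int_{\mathbb R}\mu D_\lambda(\phi)\,d\lambda,\qquad W(\phi)=\sup_\lambda\|D_\lambda(\phi)\|_\infty .$$

The integrand vanishes for large $|\lambda|$, because $w^\emptyset=w^{\mathcal S}=\mathbf 1$. On any box $[-M,M]^d$, the function $g$ equals the WAC objective $\int_{-M}^M\mu V^\phi_\lambda\,d\lambda$ up to a constant.

Let $a_s^+$ and $a_s^-$ be the right and left limits of $A^\phi_\lambda(s)$ at $\lambda=\phi_s$. By (7), the right and left partial derivatives of $g$ in $\phi_s$ are positive multiples of $a_s^+$ and $a_s^-$.

**Definition 2.2.** The *residual* at $\phi$ is $r_s=\max\{0,-a_s^+,a_s^-\}$. The *signed residual* is $\xi_s=r_s$ if $r_s=-a_s^+$, and $\xi_s=-r_s$ otherwise. We call $\phi$ *stationary* if $r=0$.

Every point with zero gradient is stationary. So is every local minimizer, with or without ties.

## 3 One-sided Whittle actor-critic

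At a tie, raising and lowering an index modify different policies. We therefore use $a_s^+$ to decide on upward moves and $a_s^-$ to decide on downward moves. We also keep the indices on a grid, so that simultaneous moves improve the policy at every price.

**Algorithm 1.** The input is a vector $\phi$, a positive bound $\Delta\ge\|\phi-\phi^*\|_\infty$, and $\kappa$.

1. Set $N=\lceil96H^6/\kappa^4\rceil$ and $\eta=\kappa\Delta/(12H)$. Round $\phi$ to $\eta\mathbb Z^d$.
2. Repeat $N$ times, for all states $s$ simultaneously:
   - Obtain estimates $\hat a_s^\pm$ with $|\hat a_s^\pm-a_s^\pm|\le H\eta$.
   - If $\max\{-\hat a_s^+,\hat a_s^-\}\le2H\eta$, leave $\phi_s$ unchanged.
   - Otherwise add $\eta$ to $\phi_s$ if $-\hat a_s^+\ge\hat a_s^-$, and subtract $\eta$ if not.
3. Halve $\eta$ and return to step 2.

We call one execution of step 2 a *phase*. Each $a_s^\pm$ can be estimated by taking each action at $s$ and then following a current threshold policy. No model and no optimal Q-function is needed.

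## 4 Theoretical guarantees

Our first result makes the earlier landscape theorem quantitative at every point. For a probability vector $\nu$, write $\|x\|_\nu^2=\sum_s\nu_sx_s^2$.

**Theorem 4.1 (Dimension-free error bound).** *Under Assumption 2.1 there is a probability vector $\nu$, independent of the costs, such that every $\phi\in\mathbb R^d$ satisfies*

$$\kappa\|\phi-\phi^*\|_\infty\le W(\phi)\le\frac{2H^2}{\kappa}\|r\|_\infty,\tag{1}$$

$$\frac\kappa2\|\phi-\phi^*\|_\mu^2\le g(\phi)\le\frac{4H^3}{\kappa^4}\|r\|_\nu^2 .\tag{2}$$

*Moreover, the directional derivative along the signed residual satisfies*

$$g'(\phi;\xi)\le-\|r\|_\mu^2.\tag{3}$$

Setting $r=0$ in (1) recovers Theorem 4.1 of Anonymous (2026). Inequalities (2) and (3) give a Polyak–Łojasiewicz inequality that holds on the kinks too, with the usual mismatch factor $\max_s\nu_s/\mu_s$.

The next result explains this behavior. Let $y^P(s)=(\mu G^P)(s)\mathbf 1_{P^c}(s)$ be the active occupancy measure, and define

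$$Y(\phi)=\int_{\mathbb R}\big(y^{P_\lambda(\phi)}-y^{P_\lambda(0)}\big)\,d\lambda .\tag{4}$$

**Theorem 4.2 (Hidden convexity and its converse).** *For every arm, indexable or not, $Y$ is a piecewise-linear bi-Lipschitz bijection of $\mathbb R^d$. The function $F=g\circ Y^{-1}$ has a Lipschitz gradient, and $\phi$ is stationary exactly when $\nabla F(Y(\phi))=0$. For fixed $K_0,K_1,\gamma$, the following are equivalent:*

- *(a) Assumption 2.1 holds.*
- *(b) For all costs, $F$ is strongly convex.*
- *(c) For all costs, $g$ has exactly one stationary point.*
- *(d) For all costs, $g$ has exactly one global minimizer.*

Thus no weaker condition on the dynamics can give the conclusion of the earlier theorem. We next turn to convergence.

**Theorem 4.3 (Global linear convergence).** *Under Assumption 2.1, the iterations of Algorithm 1 never increase $V^\phi_\lambda(s)$, for any $s$ and $\lambda$. After $j$ phases,*

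$$\kappa\|\phi-\phi^*\|_\infty\le W(\phi)\le2^{1-j}H^2\Delta .$$

*Hence index error $\epsilon\le\Delta$ is reached in $O\big(H^6\kappa^{-4}\log\frac{2H^2\Delta}{\kappa\epsilon}\big)$ iterations, whatever $d$ is.*

*Suppose also that costs lie in $[0,1]$ and that a simulator can be started from any state. Then index error $\epsilon<1$ is reached with probability at least $1-\delta$ using $\tilde O\big(d\,\mathrm{poly}(H/\kappa)\,\epsilon^{-2}\big)$ transitions, where $\tilde O$ hides logarithms of $d,H,1/\kappa,1/\epsilon,1/\delta$.*

Any positive lower bound can replace $\kappa$ in Algorithm 1 and in Theorems 4.1 and 4.3. Propositions H.2 and H.3 of Anonymous (2026), together with (7), give $\kappa\ge1/H$ for stochastic-reset arms and $\kappa\ge1/H^2$ for homogeneous birth–death arms. For these classes the rate depends only on $\gamma$.

The error bound also applies to the multi-environment objective $h(\theta)=\mathbb E_z\,g_z(\phi_\theta(\cdot,z))$. Let the environments $z$ share $\mathcal S,\gamma,\mu$, and have uniformly bounded costs and margins at least $\kappa>0$. Assume that all data are measurable in $z$. Let $\phi_\theta(s,z)$ be continuously differentiable in $\theta$, with value and gradient bounded uniformly in $z$ on bounded sets of $\theta$. Put $\|f\|_{\mathcal Z}^2=\mathbb E_z\max_sf(s,z)^2$ and $\mu_{\min}=\min_s\mu_s$.

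**Corollary 4.4 (Index networks).** *Every local minimizer $\theta$ of $h$ satisfies*

$$\|\phi_\theta-\phi^*\|_{\mathcal Z}\le\frac{8H^5}{\kappa^4\mu_{\min}}\;\inf_v\big\|v^\top\nabla_\theta\phi_\theta-\xi\big\|_{\mathcal Z},$$

*where $\xi(\cdot,z)$ is the signed residual at $\phi_\theta(\cdot,z)$.*

The infimum is a compatible approximation error in the spirit of Agarwal et al. (2021). It vanishes, for example, when there are finitely many environments and the network Jacobian is onto.

Finally, we drop the active-time condition.

**Theorem 4.5 (General arms).**

- *(a) For every arm, every stationary $\phi$ and every $\lambda$,*
$$\|D_\lambda(\phi)\|_\infty\le H\max\{0,-\kappa\}\max_s|\lambda-\phi_s|.$$
*In particular, if $\gamma\le1/2$, every stationary point is a global minimizer.*
- *(b) For every $\gamma>1/2$ there is an indexable four-state arm on which $g$ has a strict local minimizer that is not global. This minimizer exchanges the ranks of the states with the lowest and highest Whittle indices. With $4n$ states there can be $2^n-1$ non-global strict local minimizers.*
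- *(c) Suppose each function $\lambda\mapsto A^*_\lambda(s)$ has exactly one zero, as in the example for (b). Start at any constant vector $\phi^0$, and let $\phi^{n+1}$ minimize $g$ over $\{\psi:\|\psi-\phi^n\|_\infty\le\eta\}$. Then $\phi^n=\phi^*$ once $n\eta\ge\|\phi^0-\phi^*\|_\infty$.*

Part (b) realizes the wrong-order trap that Anonymous (2026, Appendix F) describes and excludes for two states. Part (c) shows that exact steepest descent in the sup norm avoids such traps from a constant start. It is a landscape counterpart of the price sweeps used to compute indices (Gast et al., 2023).

## 5 Conclusion

The active-time condition is exactly the condition under which the WAC objective is strongly convex in occupancy coordinates. It gives dimension-free error bounds and convergence rates, whereas indexability alone permits exponentially many spurious minima. Our convergence theorem concerns the tabular one-sided update. We do not prove convergence of the original WAC update or of neural-network training, and we have not optimized the powers of $H$ and $1/\kappa$.

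## A Supporting lemmas

We begin with the performance difference lemma of Kakade & Langford (2002) in vector form.

**Lemma A.1.** *For all passive sets $P,Q$,*

$$V^P_\lambda-V^Q_\lambda=G^Q\big[(\mathbf 1_Q-\mathbf 1_P)A^P_\lambda\big]=G^P\big[(\mathbf 1_Q-\mathbf 1_P)A^Q_\lambda\big].\tag{5}$$

*Proof.* The Bellman equations give $(I-\gamma K^Q)(V^P_\lambda-V^Q_\lambda)=(\mathbf 1_Q-\mathbf 1_P)A^P_\lambda$. Exchange $P$ and $Q$ for the second identity. ∎

We use two special cases. If $A^P_\lambda\le0$ on $P\setminus Q$ and $A^P_\lambda\ge0$ on $Q\setminus P$, then

$$V^P_\lambda-V^Q_\lambda\ge\mathbf 1_{P\triangle Q}|A^P_\lambda|.\tag{6}$$

If $Q=P\cup\{s\}$ with $s\notin P$, then (5) and its derivative in $\lambda$ give

$$\begin{aligned}V^P_\lambda-V^Q_\lambda&=A^P_\lambda(s)G^Q(\cdot,s)=A^Q_\lambda(s)G^P(\cdot,s),\\ T^P-T^Q&=w^P(s)G^Q(\cdot,s)=w^Q(s)G^P(\cdot,s).\end{aligned}\tag{7}$$

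The next lemma is the reason that $d$ does not enter our rates. It says that one matrix of bounded mass dominates the occupancies of all $2^d$ policies. In the terminology of Xie et al. (2023), the active-time condition implies bounded coverability.

**Lemma A.2 (Common dominating matrix).** *Under Assumption 2.1 there is a matrix $U$, independent of the costs, such that*

$$U\mathbf 1=\frac H\kappa\mathbf 1,\qquad U\ge I+\gamma K_aU\ \ (a=0,1),\qquad U\ge G^P\ \text{ for all }P .$$

*Proof.* Put $N_a=I-\gamma K_a$. We construct matrices $Z_0,Z_1$ row by row.

Fix $s$, and choose $P$ to minimize $w^P(s)$ among the sets not containing $s$. Let $\Gamma$ be row $s$ of $\gamma(K_1-K_0)G^P$. Its entries sum to zero. By (7), for every state $t$,

$$w^P(s)-w^{P\triangle\{t\}}(s)=\pm\,\Gamma_t\,w^{P\triangle\{t\}}(t),$$

with the plus sign exactly when $t\notin P$. For $t\ne s$ the left side is nonpositive. Hence $\Gamma_t\ge0$ on $P$, and $\Gamma_t\le0$ outside $P\cup\{s\}$. For $t=s$ the identity reads $w^P(s)=(1+\Gamma_s)w^{P\cup\{s\}}(s)$. Define

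$$Z_0(s,t)=\frac{I(s,t)-\Gamma_t\mathbf 1_P(t)}{w^P(s)},\qquad Z_1(s,t)=\frac{I(s,t)+\Gamma_t\mathbf 1_{P^c}(t)}{w^P(s)}.$$

Both rows sum to one, since $w^P(s)=1+\Gamma\mathbf 1_{P^c}=1-\Gamma\mathbf 1_P$. Their off-diagonal entries are nonpositive. Their diagonal entries are $1/w^P(s)$ and $1/w^{P\cup\{s\}}(s)$, both at most $1/\kappa$.

The vector $\Gamma(I-\gamma K^P)$ is row $s$ of $N_0-N_1$. Also,

$$I-\gamma K^P=\operatorname{diag}(\mathbf 1_P)N_0+\operatorname{diag}(\mathbf 1_{P^c})N_1 .$$

Rearranging shows that $Z_0N_0$ and $Z_1N_1$ have the same row $s$. As $s$ was arbitrary, $Z_0N_0=Z_1N_1$.

Each $I-\kappa Z_a$ is nonnegative with row sums $1-\kappa<1$. Therefore $(\kappa Z_a)^{-1}=\sum_{n\ge0}(I-\kappa Z_a)^n\ge I$, and its row sums are $1/\kappa$. Set $U=N_a^{-1}(\kappa Z_a)^{-1}$, which does not depend on $a$. Its row sums are $H/\kappa$, and $N_aU\ge I$ for both actions. Selecting rows gives $(I-\gamma K^P)U\ge I$ for every $P$. Multiplying by $G^P\ge0$ finishes the proof. ∎

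Now fix $\phi$. The function $\lambda\mapsto V^\phi_\lambda$ is right-continuous and piecewise affine. For each distinct value $\ell$ among the components of $\phi$, let $j_\ell=V^\phi_{\ell-}-V^\phi_\ell$ be its drop at $\ell$.

**Lemma A.3 (Jumps).** *For every arm, $r=0$ implies that all $j_\ell$ vanish. Under Assumption 2.1, $\sum_\ell|j_\ell|\le Ur$.*

*Proof.* Let $L=\{s:\phi_s<\ell\}$, $B=\{s:\phi_s=\ell\}$ and $R=L\cup B$. By (5),

$$j_\ell=G^R[\mathbf 1_Ba^-]=G^L[\mathbf 1_Ba^+].$$

Since $a^-\le r$ and $a^+\ge-r$, we obtain $-G^L[\mathbf 1_Br]\le j_\ell\le G^R[\mathbf 1_Br]$. This proves the first claim. Under Assumption 2.1 it gives $|j_\ell|\le U[\mathbf 1_Br]$. The sets $B$ partition $\mathcal S$, so summing proves the second. ∎

## B Proof of Theorem 4.1

Write $E(\phi)=\int D_\lambda(\phi)\,d\lambda$, so that $g=\mu E$. Let $Q_\lambda=P_\lambda(\phi^*)$, which is optimal at price $\lambda$.

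**Upper bounds.** Between jumps, $A^\phi_\lambda(s)$ has slope at least $\kappa$. By Lemmas A.2 and A.3, the absolute jumps of $A^\phi_\lambda$ sum to at most

$$\gamma(K_0+K_1)Ur\le2(Ur-r).$$

Put $e=2Ur$. Starting from $a_s^+\ge-r_s$ and $a_s^-\le r_s$, we get

$$\begin{aligned}-A^\phi_\lambda(s)&\le e_s-\kappa|\lambda-\phi_s|&&\text{for }\lambda\ge\phi_s,\\ A^\phi_\lambda(s)&\le e_s-\kappa|\lambda-\phi_s|&&\text{for }\lambda<\phi_s.\end{aligned}$$

The first identity in (5), with $P=P_\lambda(\phi)$ and $Q=Q_\lambda$, now yields

$$D_\lambda(\phi)\le G^{Q_\lambda}\big(e-\kappa|\lambda\mathbf 1-\phi|\big)_+\le2G^{Q_\lambda}Ur.\tag{8}$$

Taking row sums proves the upper bound in (1).

Next, bound $G^{Q_\lambda}$ by $U$ in the middle term of (8) and integrate. This gives $E\le U[e^2]/\kappa$. By Cauchy–Schwarz, $e^2\le4(H/\kappa)U[r^2]$. The upper bound in (2) follows with $\nu=(\kappa/H)^2\mu U^2$.

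**Lower bounds.** Let $m_\lambda=\mathbf 1_{P_\lambda(\phi)\triangle Q_\lambda}|A^*_\lambda|$. The second identity in (5) gives $D_\lambda=G^{P_\lambda(\phi)}m_\lambda$, so

$$m_\lambda\le D_\lambda(\phi)\le Um_\lambda .$$

The entry $m_\lambda(s)$ vanishes outside the interval between $\phi_s^*$ and $\phi_s$. Inside, it grows from zero at $\phi_s^*$, at a rate between $\kappa$ and $H$. Taking its supremum and its integral proves the lower bounds in (1) and (2).

The same description shows that $m_\lambda(s)\le H|\phi_s-\phi_s^*|$. Since $m_\lambda(s)\le W(\phi)$, it also shows that $\int m_\lambda(s)\,d\lambda\le W(\phi)^2/(2\kappa)$. We record the consequences for later use:

$$W(\phi)\le H^2\|\phi-\phi^*\|_\infty,\qquad\|E(\phi)\|_\infty\le\frac{H\,W(\phi)^2}{2\kappa^2}.\tag{9}$$

**Descent.** Pass from $\phi$ to $\phi+t\xi$ for small $t>0$. If $\xi_s>0$, state $s$ becomes active for $\lambda\in[\phi_s,\phi_s+tr_s)$. On that interval $A^\phi_\lambda(s)=-r_s+O(t)<0$. If $\xi_s<0$, it becomes passive for $\lambda\in[\phi_s-tr_s,\phi_s)$, where $A^\phi_\lambda(s)=r_s+O(t)>0$. Thus (6) applies at every price. Integrating gives $g(\phi)-g(\phi+t\xi)\ge t\|r\|_\mu^2-O(t^2)$, which proves (3). ∎

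## C Proof of Theorem 4.2

### C.1 The change of variables

Fix an ordering $s_1,\dots,s_d$ of the states. Put $S_k=\{s_1,\dots,s_k\}$, with $S_0=\emptyset$, and $b_k=y^{S_{k-1}}-y^{S_k}$. On the closed cone $\phi_{s_1}\le\dots\le\phi_{s_d}$, telescoping gives

$$Y(\phi)=\sum_k\phi_{s_k}b_k,\qquad g(\phi)=g(0)+\sum_k\int_0^{\phi_{s_k}}\mu\big(V^{S_{k-1}}_\lambda-V^{S_k}_\lambda\big)\,d\lambda.\tag{10}$$

The vector $b_k$ vanishes on $S_{k-1}$ and is positive at $s_k$, so the $b_k$ form a basis. Hence on each cone $Y$ is linear and nonsingular, and $g$ is quadratic.

To prove bijectivity, first take $x\ge0$. For $\phi\ge0$, the equation $Y(\phi)=x$ says

$$\int_0^{\phi_s}y^{P_\lambda(\phi)}(s)\,d\lambda=x_s\quad\text{for all }s.$$

Regard $x_s$ as a budget, which state $s$ spends at rate $y^{P_\lambda(\phi)}(s)\ge\mu_s>0$ while it is active. The equation says that each state turns passive exactly when its budget runs out. The rates are constant between such events. Increasing $\lambda$ from zero therefore constructs one and only one solution $\phi\ge0$, in at most $d$ stages. Thus $Y$ is a bijection of the nonnegative orthant. Since $Y(\phi+t\mathbf 1)=Y(\phi)+ty^\emptyset$ and $y^\emptyset>0$, it is a bijection of $\mathbb R^d$.

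Both $Y$ and $Y^{-1}$ are linear on finitely many closed convex cones that cover $\mathbb R^d$. Both are therefore Lipschitz.

### C.2 Smoothness

For $p\in\mathbb R^d$, call the arm with costs $(c_0,c_1-p)$ the *tilted arm*, and mark its quantities with a tilde. Then

$$\tilde V^P_\lambda=V^P_\lambda-G^P[\mathbf 1_{P^c}p],\qquad\tilde g=g-p\cdot Y+\text{constant}.\tag{11}$$

The function $F$ is quadratic on the image of each cone. Fix $\phi$ and a cone containing it, and let $p$ be the gradient of the corresponding quadratic at $Y(\phi)$. By (10),

$$p\cdot b_k=\mu\big(V^{S_{k-1}}_{\phi_{s_k}}-V^{S_k}_{\phi_{s_k}}\big).$$

Equivalently, $\mu(\tilde V^{S_{k-1}}_{\phi_{s_k}}-\tilde V^{S_k}_{\phi_{s_k}})=0$. By (7), the vector in parentheses is a multiple of a nonnegative column, so it vanishes. Summing these vector identities over $k$ and using (11) gives $\sum_\ell j_\ell=G^\emptyset p$. That is,

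$$p=(I-\gamma K_1)\sum_\ell j_\ell.\tag{12}$$

This expression does not depend on the chosen cone. All quadratic pieces that meet at $Y(\phi)$ therefore have the same gradient there. Hence $F$ is differentiable, and $\nabla F$ is continuous and piecewise affine, so it is Lipschitz.

If $\phi$ is stationary, Lemma A.3 and (12) give $\nabla F(Y(\phi))=0$. Conversely, if this gradient vanishes, so does every directional derivative of $g=F\circ Y$, and $\phi$ is stationary.

### C.3 The equivalences

We first show that $F$ grows at least quadratically for every arm. By (10),

$$g(\phi)=g(0)+O(\|\phi\|)+\int\lambda\,\mu\big(T^{P_\lambda(\phi)}-T^{P_\lambda(0)}\big)\,d\lambda .$$

Counting only the action at time zero gives

$$\mu T^{P_\lambda(\phi)}\ge\mu\{s:\phi_s>\lambda\},\qquad H-\mu T^{P_\lambda(\phi)}\ge\mu\{s:\phi_s\le\lambda\}.$$

Use the first bound for $\lambda>0$ and the second for $\lambda<0$. The integral is then at least $\frac12\|\phi\|_\mu^2$. Since $Y$ is Lipschitz, the claim follows. In particular, $g$ attains its minimum.

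**(a) ⇒ (b).** Fix $\phi$ and tilt by $p=\nabla F(Y(\phi))$. By (11) and Section C.2, $\phi$ is stationary for the tilted arm. That arm has the same margin, so by (1) its Whittle index is $\phi$. Applying (2) to it gives, for every $\psi$,

$$F(Y(\psi))-F(Y(\phi))-p\cdot(Y(\psi)-Y(\phi))=\tilde g(\psi)-\tilde g(\phi)\ge\frac\kappa2\|\psi-\phi\|_\mu^2 .$$

Since $Y$ is Lipschitz and onto, $F$ is strongly convex.

**(b) ⇒ (c) ⇒ (d).** A differentiable strongly convex function has exactly one critical point. Global minimizers of $g$ exist and are stationary.

**(d) ⇒ (a).** Fix any costs, and let $F^*(p)=\max_x\{p\cdot x-F(x)\}$. By (d) and (11), the maximizer $x(p)$ is unique for every $p$. By quadratic growth, the maximum can be restricted to one compact set when $p$ stays bounded.

Danskin's theorem (1967) states that the maximum of a continuous family of affine functions over a compact set is differentiable wherever the maximizer is unique, with the gradient of the maximizing function. Hence $\nabla F^*(p)=x(p)$.

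Since $F$ is bounded on balls, $F^*$ grows superlinearly. For any $x$, the function $p\mapsto F^*(p)-p\cdot x$ therefore has a minimizer $p$, and there $x(p)=x$. Consequently $F(x')>F(x)+p\cdot(x'-x)$ for all $x'\ne x$. Thus $F$ is strictly convex.

Given $s\notin P$, choose an ordering with $S_{k-1}=P$ and $s_k=s$. Vary only $\phi_s$ in the interior of its cone. Then $Y(\phi)$ moves along a line, so the quadratic $g$ is strictly convex in $\phi_s$. By (10), its second derivative is $\mu(T^P-T^{P\cup\{s\}})$, which must therefore be positive. ∎

## D Proof of Theorem 4.3

**One iteration.** All components of $\phi$ lie in $\eta\mathbb Z$, so $P_\lambda(\phi)$ is constant on each cell $[k\eta,(k+1)\eta)$. Suppose $\phi_s$ moves up. The decision rule and the accuracy of the estimates imply $-a_s^+>H\eta$ and $-a_s^+\ge r_s-2H\eta$. Since $|w^P|\le H\mathbf 1$,

$$-A^\phi_\lambda(s)\ge\max\{0,r_s-3H\eta\}\quad\text{for }\lambda\in[\phi_s,\phi_s+\eta).$$

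For a downward move, the same bound holds for $A^\phi_\lambda(s)$ on $[\phi_s-\eta,\phi_s)$. If $\phi_s$ does not move, then $r_s\le3H\eta$. So (6) applies at every price, and the next iterate $\phi'$ satisfies

$$D_\lambda(\phi')\le D_\lambda(\phi),\qquad E(\phi)-E(\phi')\ge\eta\,(r-3H\eta\mathbf 1).\tag{13}$$

**One phase.** Put $\Omega=24H^3\eta/\kappa$. Suppose that a phase starts at $\phi^0$ with $W(\phi^0)\le\Omega$, and let $\phi^n$ and $r^n$ be its iterates and residuals. Summing (13) and using (9),

$$\frac1N\sum_{n<N}r^n\le\Big(\frac{H\Omega^2}{2\kappa^2N\eta}+3H\eta\Big)\mathbf 1 .$$

The matrix $G^{Q_\lambda}U$ in (8) does not depend on the iterate. By (8) and the monotonicity in (13),

$$D_\lambda(\phi^N)\le\frac1N\sum_{n<N}D_\lambda(\phi^n)\le2G^{Q_\lambda}U\,\frac1N\sum_{n<N}r^n .$$

Therefore

$$W(\phi^N)\le\frac{2H^2}\kappa\Big(\frac{H\Omega^2}{2\kappa^2N\eta}+3H\eta\Big)=\frac{24H^6}{\kappa^4N}\,\Omega+\frac\Omega4\le\frac\Omega2 .$$

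Halving $\eta$ halves $\Omega$ and keeps $\phi$ on the grid. After the initial rounding, $\|\phi-\phi^*\|_\infty\le2\Delta$, so (9) gives $W\le2H^2\Delta=\Omega$. Induction and (1) prove the rate.

**Samples.** For costs in $[0,1]$, both $A^\emptyset_\lambda$ and $A^{\mathcal S}_\lambda$ are within $H$ of $\lambda\mathbf 1$. Hence $\|\phi^*\|_\infty\le H$, and we may start at zero with $\Delta=H$.

As long as the estimates are accurate, $W\le2H^3$, so $\|\phi\|_\infty\le3H^3/\kappa$. Every discounted rollout cost is then at most $4H^4/\kappa$ in absolute value. We stop when $\Omega\le\kappa\epsilon$, so the required accuracy $H\eta$ always exceeds $\kappa^2\epsilon/(24H^2)$.

Truncating rollouts after $O(H\log(2H/(\kappa\epsilon)))$ steps makes the bias at most half of this accuracy. Use fresh rollouts for each estimate. Hoeffding's inequality, applied conditionally on the past, and a union bound show that $\tilde O(\mathrm{poly}(H/\kappa)\epsilon^{-2})$ rollouts per estimate suffice. There are $2d$ estimates per iteration. ∎

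## E Proof of Corollary 4.4

Fix an environment and a vector $\phi$, and let $p=\nabla F(Y(\phi))$. By (12) and Lemma A.3, $\|p\|_\infty\le2H\|r\|_\infty/\kappa$.

The directional derivative $\zeta\mapsto g'(\phi;\zeta)$ is continuous and piecewise linear. Its pieces have the form $\sum_k\zeta_{s_k}(p\cdot b_k)$. Apply (7) to the arm with costs $(0,p)$ at price zero, whose Q-value differences are at most $2H\|p\|_\infty$ in absolute value. With Lemma A.2, this gives

$$|p\cdot b_k|\le2H\|p\|_\infty(\mu U)(s_k).$$

Summing over $k$ shows that $g'(\phi;\cdot)$ has Lipschitz constant at most $4H^3\kappa^{-2}\|r\|_\infty$ in the sup norm. By (3),

$$g'(\phi;\zeta)\le-\mu_{\min}\|r\|_\infty^2+4H^3\kappa^{-2}\|r\|_\infty\|\zeta-\xi\|_\infty .$$

Now take $\phi=\phi_\theta(\cdot,z)$ and $\zeta=v^\top\nabla_\theta\phi_\theta(\cdot,z)$. The functions $g_z$ are uniformly Lipschitz on bounded sets. At a local minimizer, dominated convergence therefore gives $0\le h'(\theta;v)=\mathbb E_z\,g_z'(\phi;\zeta)$. By Cauchy–Schwarz,

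$$\mu_{\min}\|r\|_{\mathcal Z}\le4H^3\kappa^{-2}\|\zeta-\xi\|_{\mathcal Z}.$$

Combine this with (1) and take the infimum over $v$. ∎

## F Proof of Theorem 4.5

### F.1 Proof of part (a)

By Lemma A.3, $A^\phi_\lambda(s)$ is continuous in $\lambda$. It vanishes at $\phi_s$, because $a_s^-\le0\le a_s^+$. Its slopes are at least $\kappa$. For any set $Q$, it follows that

$$(\mathbf 1_Q-\mathbf 1_{P_\lambda(\phi)})A^\phi_\lambda\le\max\{0,-\kappa\}\,|\lambda\mathbf 1-\phi| .$$

Take $Q$ optimal and apply (5). If $\gamma\le1/2$, then $\kappa\ge1-\gamma H\ge0$, so $g(\phi)=0$. ∎

### F.2 Proof of part (b)

**The arm.** Since $\gamma>1/2$, we can choose $0<q<\min\{\gamma,\gamma H-1\}$. Put $\sigma=\gamma H-1-q>0$ and $\tau=q\sigma/2$. The states are $u,v,x_-,x_+$.

| State | Passive transition | Passive cost | Active transition | Active cost |
|---|---|---|---|---|
| $x_-$ | stay | $0$ | stay | $1$ |
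| $x_+$ | stay | $0$ | stay | $-1$ |
| $u$ | $v$ with probability $q/\gamma$, else $x_+$ | $1+\tau$ | $x_-$ | $0$ |
| $v$ | $x_+$ | $0$ | $u$ with probability $q/\gamma$, else $x_-$ | $1+q+\tau-2\gamma H$ |

Under every policy, $A_\lambda(x_\pm)=\lambda\mp1$. So $x_\pm$ has Whittle index $\pm1$ and optimal value $V_\pm=H\min\{\lambda\mp1,0\}$.

Consider the policy that is optimal at $x_\pm$, active at $u$ and passive at $v$. Its values at $u$ and $v$ are $V_u=\lambda+\gamma V_-$ and $V_v=\gamma V_+$. Its Q-value differences at these two states are

$$\begin{aligned}\alpha(\lambda)&=V_u-c_0(u)-qV_v-(\gamma-q)V_+,\\ \beta(\lambda)&=c_1(v)+\lambda+qV_u+(\gamma-q)V_--V_v .\end{aligned}$$

On $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, the slopes of $\alpha$ are $1+q,\,-\sigma,\,1$. Those of $\beta$ are $1,\,-\sigma,\,1+q$. Also $\alpha(1)=-\tau$ and $\beta(-1)=\tau$. In particular, $\beta(\lambda)=-\alpha(-\lambda)$.

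**Indexability.** The optimal values satisfy $V^*_\lambda(u)=V_u-(A^*_\lambda(u))_+$ and $V^*_\lambda(v)=V_v-(-A^*_\lambda(v))_+$. Hence

$$A^*_\lambda(u)=\alpha+q\,(-A^*_\lambda(v))_+,\qquad A^*_\lambda(v)=\beta-q\,(A^*_\lambda(u))_+.\tag{14}$$

This system is a contraction, so its solution is unique. Symmetry then gives $A^*_\lambda(v)=-A^*_{-\lambda}(u)$.

By (14), $A^*_\lambda(u)\ge\max\{\alpha,\alpha-q\beta\}$. At $\lambda=-1$, $1$ and $1+\tau$, the function $\alpha-q\beta$ takes the values

$$2\sigma-(1+q)\tau,\qquad2q\sigma-(1+q)\tau,\qquad q\big(2\sigma-(2+q)\tau\big).$$

All three are positive, and the function is affine between these points. Moreover, $\alpha>0$ for $\lambda>1+\tau$. Hence $A^*_\lambda(u)>0$ on $[-1,\infty)$.

By (14), each affine piece of $A^*_\lambda(u)$ equals $\alpha$, $\alpha-q\beta$ or $(\alpha-q\beta)/(1-q^2)$. On $(-\infty,-1)$ these have slopes $1+q$, $1$ and $1/(1-q^2)$. So $A^*_\lambda(u)$ has exactly one zero, and is negative before it and positive after it. By symmetry the same holds for $v$. The arm is therefore indexable, with

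$$\phi^*_u<\phi^*_{x_-}=-1<1=\phi^*_{x_+}<\phi^*_v .$$

Any other index vector uses a strictly suboptimal action on an interval of prices. Thus $\phi^*$ is the unique global minimizer of $g$.

**The spurious minimum.** Define

$$\bar\phi_v=-1-\tau,\qquad\bar\phi_{x_-}=-1,\qquad\bar\phi_{x_+}=1,\qquad\bar\phi_u=1+\tau .$$

Near $\bar\phi$ the ordering is fixed. For $\lambda<-1$ we have $A^{\{v\}}_\lambda(v)=\beta(\lambda)=\lambda+1+\tau$. For $\lambda>1$ we have $A^{\mathcal S\setminus\{u\}}_\lambda(u)=\alpha(\lambda)=\lambda-1-\tau$. Recall also that $A_\lambda(x_\pm)=\lambda\mp1$.

By (7) and (10), each $\partial g/\partial\phi_s$ is therefore a positive constant times $\phi_s-\bar\phi_s$ near $\bar\phi$. Hence $\bar\phi$ is a strict local minimizer, and it exchanges the ranks of $u$ and $v$.

Finally, take the disjoint union of $n$ copies of this arm. It is indexable, and $g$ is a sum over the copies. Choosing $\phi^*$ or $\bar\phi$ in each copy gives $2^n$ strict local minimizers, only one of which is global. ∎

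### F.3 Proof of part (c)

Write $\phi^0=\lambda_0\mathbf 1$ and $I_n=[\lambda_0-n\eta,\lambda_0+n\eta]$. Let $\psi^n$ be the entrywise projection of $\phi^*$ onto $I_n$.

All vectors in $I_n^d$ induce the same policies at prices outside $I_n$. The vector $\psi^n$ induces an optimal policy at every interior price of $I_n$. Every other vector in $I_n^d$ uses a strictly suboptimal action on an interval of such prices. Hence $\psi^n$ is the unique minimizer of $g$ on $I_n^d$.

The sup-norm ball of radius $\eta$ about $\psi^n$ lies in $I_{n+1}^d$ and contains $\psi^{n+1}$. By induction, $\phi^n=\psi^n$ for all $n$, which proves the claim. ∎
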